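\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intt}{int}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Finite Calmness Moduli of Closed-Valued Multifunctions into Separable Asplund Spaces: An Exact Formula at Almost Every Parameter}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
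\maketitle

\begin{abstract}
\noindent We compute the calmness modulus, whenever it is finite, at almost every parameter of an arbitrary closed-valued multifunction $\F\colon\R^m\rightrightarrows X$, where $X$ is a Banach space with separable dual. No convexity, smoothness, continuity or measurability is assumed.

\noindent First, we prove that for all $\bar b$ outside a single Lebesgue null set, and at every $\bar x\in\F(\bar b)$ where $\F$ is calm, the modulus is the upper limit of the norms of the Fr\'echet coderivatives as $x\to\bar x$ within the nominal set $\F(\bar b)$. This is Mordukhovich's formula for the Lipschitz modulus with the parameter held fixed. Finite directional moduli satisfy a corresponding formula.

\noindent Second, we prove a converse. Given a nonzero separable Banach space and a nonzero Radon measure on $\R^m$, the formula holds almost everywhere for all such multifunctions exactly when the dual space is separable and the measure is absolutely continuous. As an application, a recently proposed second-order formula for $\mathcal C^2$ convex systems is shown to fail, for one such system, on a set of right-hand sides of positive measure.
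\end{abstract}

\noindent\textbf{Keywords:} Calmness modulus, Coderivative, Error bound, Rademacher's theorem.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49J53, 49K40, 90C31.

\section{Introduction}

Two constants describe the local stability of a parametric problem with solution mapping $\F$. The Lipschitz modulus compares the solutions at two nearby parameters. The calmness modulus compares perturbed solutions with the nominal ones, and it is the best constant in the local error bound. The first constant is known in great generality: for a closed-graph multifunction between Asplund spaces, Mordukhovich's formula \cite[Theorem 4.7]{Mor06} reads
\begin{equation}\label{eq:lip}
\lip\F(\bar b,\bar x)=\limsup_{\substack{(b,x)\to(\bar b,\bar x)\\ x\in\F(b)}}\|\widehat D^*\F(b,x)\|,
\end{equation}
where $\widehat D^*\F$ is the Fr\'echet coderivative. Exact derivative formulas for the second constant have depended on the structure of the problem. The closest earlier works are the following.
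\begin{itemize}
\item M.~J. C\'anovas, M.~A. L\'opez, J. Parra and F.~J. Toledo \cite{CLPT14}: a point-based formula for finite linear systems. Upper and lower estimates for smooth systems and min-max functions are given in \cite{CHLP16,ERS19}.
\item X.~Y. Zheng and K.~F. Ng \cite{ZN07,ZN09}: characterizations through normals to the nominal set, for convex and for L-subsmooth multifunctions.
\item A.~D. Ioffe and J.~V. Outrata \cite{IO08}, and also \cite{FHKO10}: general upper bounds through limits taken outside the nominal set. For an inequality given by a lower-$\mathcal C^1$ function, M.~H. Li, K.~W. Meng and X.~Q. Yang \cite{LMY18} prove that the bound is exact.
\item J. Camacho \cite{Cam26}: a formula for $\mathcal C^1$ convex systems whose active gradients contain the origin in the interior of their convex hull, and a proposed second-order formula for all $\mathcal C^2$ convex systems. The latter is incorrect; see Example~\ref{ex:second}.
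\end{itemize}

The question behind \cite{Cam26} is whether the calmness modulus can be read from the nominal problem. We answer it for almost every parameter, without assumptions on the structure of $\F$. Let $X$ be a Banach space with separable dual and let $\F\colon\R^m\rightrightarrows X$ have closed values. We prove that, for almost every $\bar b$ and \emph{every} $\bar x\in\F(\bar b)$ at which $\F$ is calm,
\begin{equation}\label{eq:main}
\clm\F(\bar b,\bar x)=\limsup_{\substack{x\to\bar x\\ x\in\F(\bar b)}}\|\widehat D^*\F(\bar b,x)\|.
\end{equation}
At such parameters, any proof of calmness, however poor its constant, therefore yields the sharp constant. The result is not a consequence of \eqref{eq:lip} or of the outer limit bounds, which can be too large on a set of parameters of positive measure (Example~\ref{ex:outer}). To our knowledge it is new already for $X=\R^n$. The null set, the calmness assumption and the upper limit are all indispensable (Theorem~\ref{thm:converse} and Example~\ref{ex:sharp}).

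Several related results hold almost everywhere. The measurable viability theorem of Frankowska, Plaskacz and Rze\.zuchowski \cite{FPR95} treats absolutely continuous tubes $\R\rightrightarrows\R^n$. Applied with balls as velocity sets, it describes the speed of the whole tube by tangents to its graph at almost every time, and it is the nearest precedent of \eqref{eq:main}. Generic strict continuity of semialgebraic multifunctions is proved in \cite{DP11}, and a Rademacher theorem for a class of Lipschitz multifunctions in \cite{DQ22}.

Our proof uses three ideas from the literature. The countable decomposition and the density argument go back to Stepanov and Saks \cite{Saks37}. Recovering a metric speed from countably many scalar functions is the method of \cite{Amb90,AK00}. The perturbation series comes from smooth variational principles \cite{BP87,DGZ93}. Those principles cannot be applied as they stand: on the graph they move the parameter, and on a single value $\F(b)$ they give a perturbation that depends on $b$. Lemma~\ref{lem:attain} provides one perturbation that works for almost all parameters at once.

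Section~\ref{sec:prelim} fixes the notation and states the results that we quote. Section~\ref{sec:main} proves the formula (Theorem~\ref{thm:main}) and its converse (Theorem~\ref{thm:converse}), and then turns to constraint systems and examples. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X\ne\{0\}$ is a real separable Banach space. It is Asplund if and only if $X^*$ is separable. The parameter space $\R^m$ carries an arbitrary norm. Both norms are written $\|\cdot\|$, their duals $\|\cdot\|_*$, and the corresponding distances $\dist$ and $\dist_*$. Open balls are denoted by $B(x,r)$. We set $\inf\emptyset=+\infty$, $\sup\emptyset=0$, $0/0=0$, $1/0=+\infty$ and $1/(+\infty)=0$. Upper and lower limits as $x\to\bar x$ include the point $x=\bar x$. Unless another measure is named, ``almost every'' refers to Lebesgue measure.

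Let $\F\colon\R^m\rightrightarrows X$ and $(\bar b,\bar x)\in\gph\F$. The \emph{calmness modulus} is
\[
\clm\F(\bar b,\bar x):=\limsup_{\substack{(b,x)\to(\bar b,\bar x)\\ x\in\F(b)}}\frac{\dist(x,\F(\bar b))}{\|b-\bar b\|},
\]
and $\F$ is \emph{calm} at $(\bar b,\bar x)$ when this number is finite. The modulus \emph{in a direction} $v\in\R^m\setminus\{0\}$ (cf.\ \cite{BGO19}) is
\[
\clm\F(\bar b,\bar x;v):=\inf_{\delta>0}\sup\Big\{\frac{\dist(x,\F(\bar b))}{t}\colon 0<t<\delta,\ \|v'-v\|<\delta,\ x\in\F(\bar b+tv')\cap B(\bar x,\delta)\Big\}.
\]
Since the unit sphere of $\R^m$ is compact,
\begin{equation}\label{eq:dirs}
\clm\F(\bar b,\bar x)=\sup_{\|v\|=1}\clm\F(\bar b,\bar x;v).
\end{equation}

We write $\widehat N$ for the Fr\'echet normal cone and $\widehat\partial$ for the Fr\'echet subdifferential. The \emph{multiplier set} $\Lambda(b,x)$ at $(b,x)\in\gph\F$ consists of those $\lambda\in\R^m$ for which $(-\lambda,u)\in\widehat N_{\gph\F}(b,x)$ for some $u\in X^*$ with $\|u\|_*\le1$. Explicitly,
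\begin{equation}\label{eq:mult}
\langle u,x'-x\rangle\le\lambda^\top(b'-b)+o(\|x'-x\|+\|b'-b\|),\qquad (b',x')\in\gph\F .
\end{equation}
This set contains $0$, and the norm of the Fr\'echet coderivative is
\[
\|\widehat D^*\F(b,x)\|=\sup\{\|\lambda\|_*\colon\lambda\in\Lambda(b,x)\}.
\]
The graphical derivative $D\F(b,x)$ is the multifunction whose graph is the contingent cone to $\gph\F$ at $(b,x)$.

For comparison, recall the outer limit bound \cite{IO08,FHKO10}. If $f$ is lower semicontinuous on $\R^n$, $\F(b)=\{x\colon f(x)\le b\}$ and $f(\bar x)=\bar b$, then
\begin{equation}\label{eq:outer}
\clm\F(\bar b,\bar x)\le\Big[\liminf_{x\to\bar x,\ f(x)\downarrow\bar b}\dist_*\big(0,\widehat\partial f(x)\big)\Big]^{-1}.
\end{equation}

A \emph{simplicial cone} is the convex cone generated by a basis of $\R^m$. Besides standard measure theory, the proofs of the two main theorems use the following facts.

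\begin{theorem}\label{thm:known}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \cite{CC87} Let $C$ be a simplicial cone and let $G\colon\R^m\to\R$ satisfy $G(b+h)\le G(b)$ for all $b\in\R^m$ and $h\in C$. Then $G$ is Lebesgue measurable and Fr\'echet differentiable almost everywhere.
\item \cite[Chapters I and II]{DGZ93} If $X^*$ is separable, then for every $\theta>1$ there is a norm between $\theta^{-1}\|\cdot\|$ and $\theta\|\cdot\|$ that is Fr\'echet differentiable off the origin. If $X^*$ is not separable, then $X$ has an equivalent norm that is nowhere Fr\'echet differentiable.
\item \cite[Theorem 1.14]{DPR16} If $\mu$ is a Radon measure on $\R^m$ and every Lipschitz function $\R^m\to\R$ is differentiable $\mu$-almost everywhere, then $\mu$ is absolutely continuous.
\end{enumerate}
\end{theorem}

\section{Main results}\label{sec:main}

Fix a multifunction $\F\colon\R^m\rightrightarrows X$ with closed values and a dense sequence $(y_i)$ in $X$. The exceptional set of parameters must not depend on $\bar x$ or on $v$. We therefore begin by organizing all finite directional moduli into countably many uniform estimates.

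\begin{definition}\label{def:chart}
A \emph{chart} $(U,Q,C,\ell)$ consists of a ball $U=B(y_i,r)\subset X$ of rational radius, an open ball $Q\subset\R^m$ of rational center and radius, a simplicial cone $C$ with rational generators, and a vector $\ell\in\mathbb Q^m$ with $\ell^\top h\ge0$ for $h\in C$. Its \emph{base} $E$ is the set of all $b\in Q$ such that
\begin{equation}\label{eq:base}
\dist(x,\F(b))\le\ell^\top(b'-b)\quad\text{whenever } b'\in Q\cap(b+C)\text{ and }x\in\F(b')\cap U .
\end{equation}
\end{definition}

There are countably many charts. Their bases need not be measurable.

\begin{lemma}\label{lem:chart}
Suppose that $\clm\F(\bar b,\bar x;v)<c<+\infty$. Then there is a chart with $\bar b\in E$, $\bar x\in U$, $v\in\intt C$ and $\ell^\top v<c$. The ball $U$ can be taken inside any given neighborhood of $\bar x$.
\end{lemma}

\begin{proof}
Take $c_0$ strictly between the modulus and $c$, and $\delta>0$ for which the supremum defining the modulus is less than $c_0$. Choose $\ell\in\mathbb Q^m$ with $c_0<\ell^\top v<c$. Choose a rational basis $q_1,\dots,q_m\in B(v,\delta)$, with $\ell^\top q_i>c_0$ for all $i$, that generates a cone $C$ having $v$ in its interior. Every $h\in C\setminus\{0\}$ is of the form $tv'$ with $t>0$ and $v'\in\conv\{q_1,\dots,q_m\}\subset B(v,\delta)$, and then $c_0t\le\ell^\top h$.

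Take $Q\ni\bar b$ so small that $\ell^\top(b'-\bar b)<c_0\delta$ on $Q$, and take $U$ with $\bar x\in U\subset B(\bar x,\delta)$. If $b'=\bar b+tv'\in Q$ with $t,v'$ as above, then $t<\delta$. Hence $\dist(x,\F(\bar b))\le c_0t\le\ell^\top(b'-\bar b)$ for $x\in\F(b')\cap U$. The case $b'=\bar b$ is trivial, so $\bar b\in E$.
\end{proof}

In the next three lemmas a chart is fixed. Call $\psi\colon X\to\R$ a \emph{test function} if it is $1$-Lipschitz and $\psi\le0$ outside $U$. Its \emph{value function} is
\[
V_\psi(b):=\sup\big(\{0\}\cup\{\psi(x)\colon x\in\F(b)\}\big).
\]
Only points of $U$ contribute to it. Thus $V_\psi$ is bounded, and any two test functions satisfy
\begin{equation}\label{eq:stable}
|V_\psi-V_\varphi|\le\sup\nolimits_U|\psi-\varphi| .
\end{equation}

\begin{lemma}\label{lem:extend}
For every test function $\psi$ there is a function $W_\psi\colon\R^m\to\R$ such that $W_\psi\ge V_\psi$ on $Q$, $W_\psi=V_\psi$ on $E$, and
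\begin{equation}\label{eq:mono}
W_\psi(b+h)\le W_\psi(b)+\ell^\top h\qquad(b\in\R^m,\ h\in C).
\end{equation}
It is measurable and differentiable almost everywhere.
\end{lemma}

\begin{proof}
Let $e\in E$ and $b\in Q\cap(e+C)$. If $x\in\F(b)$ and $\psi(x)>0$, then $x\in U$, and \eqref{eq:base} gives
\[
\psi(x)\le V_\psi(e)+\dist(x,\F(e))\le V_\psi(e)+\ell^\top(b-e).
\]
The right-hand side is nonnegative, so $V_\psi(b)\le V_\psi(e)+\ell^\top(b-e)$. Put $K:=\sup_{b\in Q}(V_\psi(b)-\ell^\top b)$ and
\[
W_\psi(b):=\ell^\top b+\inf\big(\{K\}\cup\{V_\psi(e)-\ell^\top e\colon e\in E,\ b-e\in C\}\big).
\]
This is finite because $Q$ is bounded. The inequality just proved gives $W_\psi\ge V_\psi$ on $Q$, and the choice $e=b$ gives equality on $E$. Replacing $b$ by $b+h$ with $h\in C$ enlarges the set under the infimum, which proves \eqref{eq:mono}. The last assertion follows from Theorem~\ref{thm:known}(a).
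\end{proof}

The next lemma interchanges a supremum and a derivative.

\begin{lemma}\label{lem:uniform}
Let $(\varphi_j)$ be a sequence of test functions and $W_j:=W_{\varphi_j}$. For almost every $b$, all $W_j$ are differentiable at $b$ and, for every $v\in\intt C$,
\[
\limsup_{t\downarrow0,\ v'\to v}\ \sup_j\frac{W_j(b+tv')-W_j(b)}{t}\le g(b,v):=\sup_j\max\{0,\nabla W_j(b)^\top v\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mono}, $0\le g(b,q)\le\ell^\top q$ for $q\in C$, wherever all the gradients exist. Fix a rational $q\in\intt C$. Outside a Borel null set $Z$, all $W_j$ are differentiable and $g(\cdot,q)$ agrees with a bounded Borel function $G$. For almost every $b$, the line $b+\R q$ meets $Z$ in a set of length zero. The function $s\mapsto W_j(b+sq)-s\,\ell^\top q$ is nonincreasing, so its increment over $[0,t]$ is at most the integral of its derivative. For such $b$ we get
\[
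W_j(b+tq)-W_j(b)\le\int_0^tG(b+sq)\,ds\qquad\text{for all $j$ and all }t>0 .
\]
By Lebesgue's differentiation theorem on lines and Fubini's theorem, the integral equals $t\,g(b,q)+o(t)$ for almost every $b$. Discard the exceptional sets of all rational $q\in\intt C$.

Now let $v\in\intt C$, and take a rational $q$ in the open set $\intt C\cap(v-\intt C)$. For $v'$ near $v$ we have $v'-q\in C$, so $W_j(b+tv')\le W_j(b+tq)+t\,\ell^\top(v'-q)$. The upper limit in the statement is therefore at most $g(b,q)+\ell^\top(v-q)$. The open set contains $\theta v$ for $0<\theta<1$, so we may let $q\to v$. The function $g(b,\cdot)$ is convex and finite on $C$, hence continuous at $v$, and the claim follows.
\end{proof}

To turn gradients of value functions into multipliers, we need the suprema to be attained. This is automatic in finite dimensions. In general it follows from a simultaneous variational principle.

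\begin{lemma}\label{lem:attain}
Assume that the norm of $X$ is Fr\'echet differentiable off the origin. Let $\psi$ be a Fr\'echet differentiable test function with Lipschitz constant $L<1$, and let $\eps>0$. There is a Fr\'echet differentiable test function $\varphi$ with $|\varphi-\psi|\le\eps$ such that, for almost every $b\in E$, either $V_\varphi(b)=0$ or $\varphi$ attains its supremum on $\F(b)$.
\end{lemma}

\begin{proof}
The functions $d_N(x):=\min\{1,\|x-y_1\|,\dots,\|x-y_N\|\}$ decrease pointwise to $0$. For $s>0$ put $\rho_s(x):=(\|x\|^2+s^2)^{1/2}$ and
\[
p_{N,s}(x):=s\log(N+1)-s\log\Big(e^{-1/s}+\sum_{i=1}^Ne^{-\rho_s(x-y_i)/s}\Big).
\]
Both are Fr\'echet differentiable and $1$-Lipschitz, and $d_N\le p_{N,s}\le d_N+s(1+\log(N+1))$.

Choose $\eps_k>0$ with $\sum_{k\ge1}\eps_k\le\min\{1-L,\eps/2\}$ and $\sum_{i>k}\eps_i\le\eta_k:=2^{-k}\eps_k$. Starting from $\psi_0=\psi$, we construct test functions $\psi_k$ with Lipschitz constant at most $L+\eps_1+\dots+\eps_k$. Given $\psi_{k-1}$, the functions $\psi_{k-1}-\eps_kd_N$ are test functions, and their value functions increase pointwise to $V_{\psi_{k-1}}$. Thus the sets
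\[
Z_{k,N}:=\{b\in E\colon V_{\psi_{k-1}-\eps_kd_N}(b)<V_{\psi_{k-1}}(b)-\eta_k\}
\]
decrease to $\emptyset$ as $N\to\infty$. By Lemma~\ref{lem:extend} they are intersections of $E$ with measurable sets. On the $\sigma$-algebra of such intersections, outer Lebesgue measure is a finite measure. We can therefore choose $N_k$ so that $Z_k:=Z_{k,N_k}$ has outer measure at most $2^{-k}$. Take $p_k=p_{N_k,s}$ with $s$ so small that $p_k\le d_{N_k}+2^{-k}$, and set $\psi_k:=\psi_{k-1}-\eps_kp_k$.

Let $\varphi:=\psi-\sum_k\eps_kp_k$. Since $0\le p_k\le2$, this is a test function within $\eps$ of $\psi$. It is Fr\'echet differentiable because the Lipschitz constants of the tails of the series tend to $0$. Moreover,
\[
\psi_{k-1}-\eps_kd_{N_k}-3\eta_k\ \le\ \varphi\ \le\ \psi_{k-1}-\eps_kd_{N_k}.
\]
For $b\in E\setminus Z_k$, the first inequality gives $V_\varphi(b)\ge V_{\psi_{k-1}}(b)-4\eta_k$. The second then yields
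\begin{equation}\label{eq:net}
d_{N_k}(x)\le\frac{V_\varphi(b)-\varphi(x)}{\eps_k}+4\cdot2^{-k}\qquad(x\in\F(b)).
\end{equation}
Almost every $b\in E$ belongs to only finitely many $Z_k$. Take such a $b$ with $V_\varphi(b)>0$, and points $x_n\in\F(b)$ with $\varphi(x_n)\to V_\varphi(b)$. By \eqref{eq:net}, for each large $k$ all but finitely many $x_n$ lie within $5\cdot2^{-k}$ of $\{y_1,\dots,y_{N_k}\}$. So $(x_n)$ is totally bounded. A subsequence converges to a point of the closed set $\F(b)$, where the supremum is attained.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X^*$ be separable and let $\F\colon\R^m\rightrightarrows X$ have closed values. There is a Lebesgue null set $\mathcal N\subset\R^m$ such that the following hold for every $\bar b\notin\mathcal N$ and every $\bar x\in\F(\bar b)$.
\begin{enumerate}[label=(\alph*)]
\item For every $v\ne0$ with $\clm\F(\bar b,\bar x;v)<+\infty$,
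\begin{equation}\label{eq:dirformula}
\clm\F(\bar b,\bar x;v)=\limsup_{\substack{x\to\bar x\\ x\in\F(\bar b)}}\ \sup_{\lambda\in\Lambda(\bar b,x)}\lambda^\top v .
\end{equation}
If $X$ is finite-dimensional, this number is also the upper limit of $\dist\big(0,D\F(\bar b,x)(-v)\big)$ as $x\to\bar x$ in $\F(\bar b)$.
\item If $\F$ is calm at $(\bar b,\bar x)$, then
\[
\clm\F(\bar b,\bar x)=\limsup_{\substack{x\to\bar x\\ x\in\F(\bar b)}}\|\widehat D^*\F(\bar b,x)\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Denote the two sides of \eqref{eq:dirformula} by $\kappa(v)$ and $\sigma(v)$. The set $\mathcal N$ will be the union of the countably many null sets discarded below. None of them depends on $\bar x$ or $v$.

\smallskip
\noindent\emph{Step 1: $\sigma(v)\le\kappa(v)$.} For each chart, discard the points of $E$ that are not density points of the closure of $E$. At the remaining points $\bar b\in E$ we have $\dist(\bar b+h,E)=o(\|h\|)$.

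Let $\kappa(v)<c<+\infty$ and take a chart from Lemma~\ref{lem:chart}. There are $e_t\in E$ with $e_t=\bar b-tv+o(t)$ as $t\downarrow0$. As $v\in\intt C$, we have $\bar b\in Q\cap(e_t+C)$ for small $t$. Let $x\in\F(\bar b)\cap U$. Condition \eqref{eq:base} at $e_t$ provides points
\begin{equation}\label{eq:back}
x_t\in\F(e_t)\quad\text{with}\quad\|x_t-x\|\le ct\qquad\text{for all small }t>0 .
\end{equation}
For $\lambda\in\Lambda(\bar b,x)$, substitute $(e_t,x_t)$ in \eqref{eq:mult}. This gives
\[
-ct\le\langle u,x_t-x\rangle\le-t\,\lambda^\top v+o(t),
\]
so $\lambda^\top v\le c$. Since $U$ is a neighborhood of $\bar x$, we obtain $\sigma(v)\le c$.

\smallskip
\noindent\emph{Step 2: $\kappa(v)\le\sigma(v)$ if $\kappa(v)$ is finite and the norm of $X$ is Fr\'echet differentiable off the origin.} Fix a chart. For every $y_i$ and rational $r>0$ with $B(y_i,r)\subset U$, and every integer $k\ge2$, apply Lemma~\ref{lem:attain} with $\eps=1/k$ to
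\[
\psi(x)=\Big(1-\frac1k\Big)\Big(r-\sqrt{\|x-y_i\|^2+k^{-2}}\Big).
\]
List the resulting test functions as $(\varphi_j)$, and write $V_j=V_{\varphi_j}$ and $W_j=W_{\varphi_j}$. Discard the null sets given for them by Lemmas~\ref{lem:uniform} and~\ref{lem:attain}. Do this for every chart.

Now suppose that $\kappa(v)<+\infty$, and take a chart from Lemma~\ref{lem:chart}. Choose a rational $r>0$ with $B(\bar x,2r)\subset U$. Let $b\in Q$ and $z\in\F(b)\cap B(\bar x,r)$. The test function $\chi:=r-\|\cdot-z\|$ satisfies
\[
V_\chi(b)=r,\qquad V_\chi(\bar b)=r-\dist(z,\F(\bar b)),
\]
the latter because $\dist(z,\F(\bar b))\le\|z-\bar x\|<r$. Letting $y_i\to z$ and $k\to\infty$ shows that $\chi$ is a uniform limit on $U$ of functions $\varphi_j$. By \eqref{eq:stable} and Lemma~\ref{lem:extend},
\[
\dist(z,\F(\bar b))\le\sup_j\big(V_j(b)-V_j(\bar b)\big)\le\sup_j\big(W_j(b)-W_j(\bar b)\big).
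\]
Lemma~\ref{lem:uniform} now gives
\begin{equation}\label{eq:upper}
\kappa(v)\le\sup_j\max\{0,\nabla W_j(\bar b)^\top v\}.
\end{equation}

Each gradient in \eqref{eq:upper} is a multiplier at a point of $\F(\bar b)\cap U$. Indeed, if $V_j(\bar b)=0$, then $W_j\ge0$ on $Q$ and $W_j(\bar b)=0$, so $\nabla W_j(\bar b)=0\in\Lambda(\bar b,\bar x)$. Otherwise $V_j(\bar b)=\varphi_j(x_j)>0$ for some $x_j\in\F(\bar b)$, and necessarily $x_j\in U$. For all $b\in Q$ and $x\in\F(b)$,
\[
\varphi_j(x)\le V_j(b)\le W_j(b),
\]
with equality throughout at $(\bar b,x_j)$. Expanding $\varphi_j$ and $W_j$ to first order there gives \eqref{eq:mult} with $u=\nabla\varphi_j(x_j)$ and $\lambda=\nabla W_j(\bar b)$. Since $\|u\|_*\le1$, we have $\nabla W_j(\bar b)\in\Lambda(\bar b,x_j)$. Therefore
\[
\kappa(v)\le\sup\{\lambda^\top v\colon x\in\F(\bar b)\cap U,\ \lambda\in\Lambda(\bar b,x)\}.
\]
The ball $U$ can be taken arbitrarily small, so $\kappa(v)\le\sigma(v)$.

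\smallskip
\noindent\emph{Step 3: arbitrary norms.} Fr\'echet normal cones do not change under equivalent renorming. Replacing the norm of $X$ by one within a factor $\theta$ of it thus changes each of $\kappa(v)$ and $\sigma(v)$ by a factor of at most $\theta$. Apply Step~2 to the norms of Theorem~\ref{thm:known}(b) with $\theta=1+1/k$, discarding the corresponding null sets. For the original norm, every finite $\kappa(v)$ then satisfies $\kappa(v)\le(1+1/k)^2\sigma(v)$ for all $k$. With Step~1, this proves \eqref{eq:dirformula}.

\smallskip
\noindent\emph{Step 4: the remaining assertions.} Let $X$ be finite-dimensional. In \eqref{eq:back}, a cluster point of $(x_t-x)/t$ belongs to $D\F(\bar b,x)(-v)$ and has norm at most $c$. On the other hand, \eqref{eq:mult} gives $\lambda^\top v\le-\langle u,w\rangle\le\|w\|$ for all $w\in D\F(\bar b,x)(-v)$ and $\lambda\in\Lambda(\bar b,x)$. The second upper limit in (a) therefore lies between $\sigma(v)$ and $\kappa(v)$.

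Finally, for general $X$, let $\F$ be calm at $(\bar b,\bar x)$, and let $S$ be the right-hand side in (b). All $\kappa(v)$ are finite, so \eqref{eq:dirs} and (a) give $\clm\F(\bar b,\bar x)=\sup_{\|v\|=1}\sigma(v)\le S$. Choose $x_k\to\bar x$ in $\F(\bar b)$ and $\lambda_k\in\Lambda(\bar b,x_k)$ with $\|\lambda_k\|_*\to S$. The sequence $(\lambda_k)$ is bounded, because $\sigma$ is finite at the coordinate vectors and their negatives. Let $\lambda$ be a cluster point, and $v$ a unit vector with $\lambda^\top v=\|\lambda\|_*$. Then $S=\lambda^\top v\le\sigma(v)$, which proves (b).
\end{proof}

The assumption on $X^*$ and the role of Lebesgue measure are both forced by the conclusion.

\begin{theorem}\label{thm:converse}
Let $X\ne\{0\}$ be a separable Banach space and $\mu\ne0$ a Radon measure on $\R^m$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every closed-valued $\F\colon\R^m\rightrightarrows X$ and $\mu$-almost every $\bar b$, formula \eqref{eq:main} holds at every $\bar x\in\F(\bar b)$ where $\F$ is calm.
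\item The same holds for every closed-valued $\F$ that is Lipschitz in the Hausdorff distance.
\item $X^*$ is separable and $\mu$ is absolutely continuous with respect to Lebesgue measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (c) implies (a), and (a) implies (b). Assume (b), and write $X=\R x_0\oplus Y$ with $Y$ a closed hyperplane. Let $g\colon\R^m\to\R$ and $\nu\colon Y\to\R$ be Lipschitz, and put
\[
\gamma(b,y):=g(b)+Ab_1+\nu(y),\qquad \F(b):=\{sx_0+y\colon y\in Y,\ s\le\gamma(b,y)\}.
\]
Here $A$ is so large that $\gamma(b+te_1,y)\ge\gamma(b,y)+t$ for $t\ge0$, where $e_1$ is the first coordinate vector. The multifunction $\F$ is closed-valued and Lipschitz.

Fix $\bar b$ and let $\bar x=\gamma(\bar b,0)x_0$. The Lipschitz function $sx_0+y\mapsto s-\gamma(\bar b,y)$ is nonpositive on $\F(\bar b)$, and it is at least $t$ at the point $\gamma(\bar b+te_1,0)x_0$ of $\F(\bar b+te_1)$. Hence $0<\clm\F(\bar b,\bar x)<+\infty$. By (b), for $\mu$-almost every $\bar b$ the graph of $\F$, which is the hypograph of $\gamma$, has a nonzero Fr\'echet normal at a boundary point with parameter $\bar b$. So there are $z=(\bar b,y)$ and $(p,\alpha)\ne0$, with $\alpha\ge0$, such that
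\[
\langle p,h\rangle+\alpha\big(\gamma(z+h)-\gamma(z)\big)\le o(\|h\|).
\]
If $\alpha=0$ then $p=0$, so $\alpha>0$ and $-p/\alpha$ is a Fr\'echet supergradient of $\gamma$ at $z$. In particular, $g$ has a Fr\'echet supergradient at $\bar b$, and $\nu$ has one at $y$.

A function with both a Fr\'echet subgradient and a Fr\'echet supergradient at a point is differentiable there. Applying the above to $g$ and to $-g$ shows that every Lipschitz $g$ is differentiable $\mu$-almost everywhere. By Theorem~\ref{thm:known}(c), $\mu$ is absolutely continuous. Since $\mu\ne0$, it also follows that every equivalent norm $\nu$ on $Y$ is Fr\'echet differentiable somewhere, if $Y\ne\{0\}$. By Theorem~\ref{thm:known}(b), $Y^*$ is separable, and hence so is $X^*$.
\end{proof}

The proof also shows that Theorem~\ref{thm:main} contains Rademacher's theorem.

\subsection{Consequences for constraint systems}

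The first consequence replaces the estimate \eqref{eq:outer} by an equality, with the limit taken \emph{on} the nominal level. It applies in particular to the min-max functions of \cite{ERS19}, and to the supremum function of any family of lower semicontinuous constraints.

\begin{corollary}\label{cor:scalar}
Let $X^*$ be separable, let $f\colon X\to\R\cup\{+\infty\}$ be lower semicontinuous, and let $\F(b)=\{x\colon f(x)\le b\}$. For almost every $\bar b\in\R$ and every $\bar x\in\F(\bar b)$ at which $\F$ is calm,
\[
\clm\F(\bar b,\bar x)=\Big[\liminf_{x\to\bar x,\ f(x)=\bar b}\dist_*\big(0,\widehat\partial f(x)\big)\Big]^{-1}.
\]
\end{corollary}

\begin{proof}
Up to the order of the factors, $\gph\F$ is the epigraph of $f$. If $f(x)<\bar b$, then $\Lambda(\bar b,x)=\{0\}$. If $f(x)=\bar b$, all multipliers are nonnegative, and \eqref{eq:mult} holds with $\lambda>0$ exactly when $u/\lambda\in\widehat\partial f(x)$. Thus $\|\widehat D^*\F(\bar b,x)\|=1/\dist_*(0,\widehat\partial f(x))$, and Theorem~\ref{thm:main}(b) applies.
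\end{proof}

In the next statement the sets are merely closed, so complementarity, cardinality and rank constraints are included.

\begin{corollary}\label{cor:system}
Let $X^*$ be separable, let $\Omega\subset X$ and $K\subset\R^m$ be closed, and let $h\colon X\to\R^m$ be of class $\mathcal C^1$. Put $\F(b)=\{x\in\Omega\colon h(x)-b\in K\}$ and
\[
\beta(b,x):=\inf\big\{\|Dh(x)^*\lambda+\xi\|_*\colon\lambda\in\widehat N_K(h(x)-b),\ \|\lambda\|_*=1,\ \xi\in\widehat N_\Omega(x)\big\}.
\]
For almost every $\bar b$ and every $\bar x\in\F(\bar b)$ at which $\F$ is calm,
\[
\clm\F(\bar b,\bar x)=\Big[\liminf_{x\to\bar x,\ x\in\F(\bar b)}\beta(\bar b,x)\Big]^{-1}.
\]
In particular, let $\F(b)=\{x\in\R^n\colon f_t(x)\le b_t,\ t=1,\dots,m\}$ with $f_t\in\mathcal C^1$, and give $\R^m$ the maximum norm. Then, for almost every $\bar b$ and every $\bar x\in\F(\bar b)$, calm or not,
\begin{equation}\label{eq:C1}
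\clm\F(\bar b,\bar x)=\big[\dist_*\big(0,\conv\{\nabla f_t(\bar x)\colon f_t(\bar x)=\bar b_t\}\big)\big]^{-1}.
\end{equation}
\end{corollary}

\begin{proof}
The graph is the image of $K\times\Omega$ under the diffeomorphism $(k,x)\mapsto(h(x)-k,x)$. Hence $(-\lambda,u)\in\widehat N_{\gph\F}(b,x)$ if and only if $\lambda\in\widehat N_K(h(x)-b)$ and $u-Dh(x)^*\lambda\in\widehat N_\Omega(x)$. By homogeneity, $\|\widehat D^*\F(b,x)\|=1/\beta(b,x)$, which proves the first formula.

For $K=\R^m_-$ and $\Omega=\R^n$, the number $\beta(\bar b,x)$ is the distance from $0$ to the convex hull of the gradients active at $x$. It is lower semicontinuous on $\F(\bar b)$, so \eqref{eq:C1} holds at calm points. At the other points the Mangasarian--Fromovitz condition fails, since it implies calmness \cite{Rob76}. Both sides of \eqref{eq:C1} are then infinite.
\end{proof}

For the Lipschitz upper semicontinuity modulus studied in \cite{CCP22}, the formula contains no limit at all.

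\begin{corollary}
Let $\F\colon\R^m\rightrightarrows\R^n$ be locally bounded with closed graph. For almost every $\bar b$ such that $\F(\bar b)\ne\emptyset$ and the left-hand side below is finite,
\[
\limsup_{b\to\bar b}\ \sup_{x\in\F(b)}\frac{\dist(x,\F(\bar b))}{\|b-\bar b\|}=\sup_{x\in\F(\bar b)}\|\widehat D^*\F(\bar b,x)\| .
\]
\end{corollary}

\begin{proof}
If $b_k\to\bar b$ and $x_k\in\F(b_k)$, a subsequence of $(x_k)$ converges to a point of $\F(\bar b)$. The left-hand side therefore equals $\sup_{x\in\F(\bar b)}\clm\F(\bar b,x)$. Apply Theorem~\ref{thm:main}(b) at every point of $\F(\bar b)$.
\end{proof}

\subsection{Illustrative examples}

In the examples the space of variables is Euclidean.

\begin{example}[The earlier general bounds are not almost everywhere exact]\label{ex:outer}
Let $A\subset\R$ be a measurable set such that $A$ and its complement both meet every open interval in positive measure. Put $g(b)=\int_0^b(1+\mathbf 1_A)$ and $f=g^{-1}$, so that $\F(b)=\{x\colon f(x)\le b\}=(-\infty,g(b)]$. The difference quotients of $g$ lie in $[1,2]$, and $g'=2$ on a dense set. The right-hand sides of \eqref{eq:lip} and \eqref{eq:outer} thus equal $2$ at every point $(\bar b,g(\bar b))$. For almost every $\bar b\notin A$, both sides of \eqref{eq:main} equal $g'(\bar b)=1$.
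\end{example}

\begin{example}[The upper limit and the calmness assumption are needed]\label{ex:sharp}
For $j\ge2$ let $\eps_j=2^{-j^2}$ and let $g_j\colon\R\to[0,\eps_j]$ be continuous. The multifunction
\[
\F(b)=\{(0,0)\}\cup\{(2^{-j},g_j(b))\colon j\ge2\}
\]
is compact-valued and Hausdorff continuous. Since $\eps_j\le2^{-j-1}$, the distance from $(2^{-j},g_j(b))$ to $\F(\bar b)$ is $|g_j(b)-g_j(\bar b)|$. Let $\bar x=(0,0)$. The graph contains the line $\R\times\{\bar x\}$, so $\Lambda(\bar b,\bar x)=\{0\}$.

First take $g_j(b)=\dist(b,\eps_j\mathbb Z)$. For every $\bar b$ we have $\clm\F(\bar b,\bar x)=1$, while $\|\widehat D^*\F(\bar b,\bar x)\|=0$. So the upper limit in \eqref{eq:main} cannot be replaced by the value at $\bar x$.

Next take $g_j(b)=\eps_j\,c\big(2\dist(b/\eps_j^2,\mathbb Z)\big)$, where $c$ is the Cantor function. For almost every $\bar b$, each $g_j$ is constant near $\bar b$, so the right-hand side of \eqref{eq:main} is $0$. But $g_j$ takes both values $0$ and $\eps_j$ within distance $\eps_j^2$ of $\bar b$. Hence $\clm\F(\bar b,\bar x)=+\infty$ for every $\bar b$.
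\end{example}

\begin{example}[Failure of the second-order formula]\label{ex:second}
For $\mathcal C^2$ convex systems and the maximum norm on the parameters, \cite[Theorem 3.5]{Cam26} asserts that the calmness modulus is the maximum of $[\dist_*(0,\conv\{\nabla f_t(\bar x)\colon t\in D\})]^{-1}$ over certain sets $D$. Each of them consists of active indices maximizing $\nabla f_t(\bar x)^\top d$ for some $d\ne0$. This maximum must be positive, or else zero, in which case only the maximizers with the largest $d^\top\nabla^2f_t(\bar x)d$ are kept.

Whitney \cite{Whi35} constructed a function $w\in\mathcal C^2(\R^3)$ that is not constant on an arc of critical points. After multiplying by a cutoff function and a small constant, we may assume that $\|\nabla^2w\|\le1$ everywhere and that the critical values of $w$ contain a nondegenerate interval $I$. Consider the convex functions
\[
f_1(y,z)=2(y+\|z\|^2),\qquad f_2(y,z)=y+\|z\|^2+w(z),\qquad (y,z)\in\R\times\R^3 .
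\]
For $\bar b$ in the strip $\{\bar b_2-\bar b_1/2\in I\}$, choose a critical point $\bar z$ with $w(\bar z)=\bar b_2-\bar b_1/2$, and let $\bar x=(\bar b_1/2-\|\bar z\|^2,\bar z)$. Both constraints are active at $\bar x$, with gradients $2a$ and $a$, where $a=(1,2\bar z)$.

If $a^\top d>0$, the only maximizing index is $1$. If $a^\top d=0$ and $d=(d_y,d_z)\ne0$, then $d_z\ne0$ and
\[
d^\top\nabla^2f_1(\bar x)d=4\|d_z\|^2>3\|d_z\|^2\ge d^\top\nabla^2f_2(\bar x)d .
\]
So the index $2$ is never kept, and the asserted modulus is $1/(2\|a\|)$. By \eqref{eq:C1}, the true modulus is $1/\|a\|$ for almost every $\bar b$ in the strip.

A single instance can be checked without Whitney's function. Take $w(z)=\|z\|^2/2$, $\bar b=0$ and $\bar x=0$. At every other boundary point of $\F(0)$ only $f_2$ is active, and the modulus there is $1/\|\nabla f_2\|$, which tends to $1$ as the point approaches $\bar x$. Hence $\clm\F(0,0)\ge1$, whereas the asserted value is $1/2$.
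\end{example}

\section{Conclusion}\label{sec:concl}

For a closed-valued multifunction from $\R^m$ into a Banach space with separable dual, the multipliers along the nominal set determine every finite calmness modulus at almost every parameter. Among separable spaces and Radon measures on $\R^m$, this is the exact range of validity of the formula. The result does not decide whether calmness holds, and it says nothing about a prescribed parameter, which may belong to the null set. In particular, it does not supply a replacement for the formula of \cite{Cam26} at every right-hand side. Two natural problems remain: to find wider classes of nonconvex systems in which bounded multipliers imply calmness almost everywhere, and to treat infinite-dimensional parameter spaces.

\end{document}
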